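\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vw}{\bm{w}}

\begin{document}

\title{A Sharp Coherence Threshold for Approximate Recovery of Third-Order Tensor Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the $k$ terms of a real tensor $\T=\sum_{i=1}^{k}w_i\,\va_i\otimes\vb_i\otimes\vc_i$ from $\mathcal{B}=\T+\mathcal{Z}$. The weights $w_i\geq0$ are arbitrary, and the only assumption on the unit factors is that each of the three families has mutual coherence at most $\mu\leq1/4$. Exact recovery can fail when $k$ is about $\mu^{-2}$. We prove that approximate recovery remains possible under the condition
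\begin{align*}
\sqrt{\mu}\,\bigl(1+(k-1)\mu^{2}\bigr)\leq1-\eta,\qquad 0<\eta\leq1/2,
\end{align*}
which allows about $(1-\eta)\mu^{-5/2}$ terms. Least squares over decompositions with the same $k$ and $\mu$ then recovers the terms with total $\ell_2$ error $O(\eta^{-2}(\|\mathcal{Z}\|_F+\mu^{1/6}\|\vw\|_2))$. If $\|\mathcal{Z}\|_F\leq\|\T\|_F/2$, a randomized polynomial-time algorithm that is given $k$ and $\mu$ achieves the same bound. Both the exponent $5/2$ and the leading constant $1$ are optimal. For every $\mu=4^{-e}$ with integer $e\geq2$, we construct two decompositions of one tensor, each with coherence $\mu$ and $(1+\sqrt{\mu})\mu^{-5/2}$ terms, such that every term of the first is nearly orthogonal to every term of the second.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{utual} coherence is one of the few recovery criteria in compressed sensing that can be checked directly. For a family of unit vectors, it is the largest absolute inner product between two of them. If the columns of a matrix $A$ have coherence
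\begin{align}\label{eq:classical}
\mu<\frac{1}{2k-1},
\end{align}
then $\ell_1$ minimization recovers every $k$-sparse $\bm{x}$ from $A\bm{x}$ \cite{DE,GN}. Cai, Wang and Xu \cite{CWX} proved that the recovery is robust to noise. They also proved that \eqref{eq:classical} is sharp, by giving two $k$-sparse vectors with disjoint supports and equal measurements at $\mu=1/(2k-1)$. Wang, Zhang, Wang and Wang \cite{WZWW} carried \eqref{eq:classical} over to unconstrained regularized models, and proposed as future work a coherence-based theory of convex and nonconvex models for robust tensor recovery.

This paper determines the counterpart of \eqref{eq:classical} for the approximate decomposition of third-order tensors. One observes
\begin{align}\label{eq:model}
\mathcal{B}=\T+\mathcal{Z},\qquad \T=\sum_{i=1}^{k}w_i\,\va_i\otimes\vb_i\otimes\vc_i,
\end{align}
where $w_i\geq0$, the factors are unit vectors in $\mathbb{R}^n$, and $\mathcal{Z}$ collects the noise and any further terms. We call $D=(w_i,\va_i,\vb_i,\vc_i)_{i=1}^k$ a \emph{$(k,\mu)$-decomposition} if each of the families $(\va_i)$, $(\vb_i)$ and $(\vc_i)$ has coherence at most $\mu$, and we write $\T(D)$ for its sum. The factors are unknown, and the goal is to recover the individual terms. A natural estimator is the bounded-coherence least-squares model of Lim and Comon \cite{LC},
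\begin{align}\label{eq:LS}
\min\bigl\{\|\mathcal{B}-\T(D')\|_F^2:\ D'\text{ is a }(k,\mu)\text{-decomposition}\bigr\}.
\end{align}
Like the models of \cite{WZWW}, it imposes no constraint on the residual.

In 2014, Lim and Comon \cite{LC} showed that \eqref{eq:LS} has a solution when $k<\mu^{-3}$. They also deduced from Kruskal's theorem \cite{Kruskal} that the decomposition is unique when $2k+2\leq3/\mu$; see \cite{BCV} for a robust form of that theorem. Later, Lovitz and Petrov \cite{LP} generalized Kruskal's theorem. Any $s$ unit vectors of coherence $\mu$ span at least $s/(1+(s-1)\mu^2)$ dimensions \cite{Welch}, so their result gives uniqueness up to $k=(1/2-o(1))\mu^{-2}$. Recently, Sivan \cite{Sivan} gave a polynomial-time algorithm under their condition. The order $\mu^{-2}$ is the largest that we know to follow from earlier work using coherence alone, and exact uniqueness can fail at this order (Remark \ref{rem:floor}).

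More is known under additional assumptions. Anandkumar, Ge and Janzamin \cite{AGJ} analyzed alternating rank-one updates for incoherent factors obeying further norm bounds. Li, Prater, Shen and Tang \cite{LPST} studied nuclear norm minimization for $k$ up to about $n^{17/16}$, assuming $\mu\approx n^{-1/2}$ together with two spectral conditions. For random factors, whose coherence is also about $n^{-1/2}$, sum-of-squares methods succeed up to $k=n^{3/2}/\operatorname{polylog}n$ \cite{GM,MSS,KP}, which is about $\mu^{-3}$. It is therefore natural to ask how much of the range between $\mu^{-2}$ and $\mu^{-3}$ can be reached from coherence alone, if a vanishing relative error is allowed.

We show that the transition occurs at $k=\mu^{-5/2}$. For real third-order tensors and $\mu\leq1/4$, our contributions are the following.
\begin{itemize}
\item If $\sqrt{\mu}(1+(k-1)\mu^2)\leq1-\eta$, then two $(k,\mu)$-decompositions of nearby tensors are close. Their relative distance is $O(\eta^{-2}\mu^{1/6})$ when the tensors coincide (Theorem \ref{thm:main}). This gives robust guarantees for \eqref{eq:LS} under $\ell_2$-bounded noise and Dantzig Selector (DS) type noise.
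\item Along the sequence $\mu=4^{-e}$, every estimator has relative error at least $0.7$ on some noiseless input with $k=(1+\sqrt{\mu})\mu^{-5/2}$ (Theorem \ref{thm:sharp}). In this example $\mu=n^{-1/2}$ and $k\approx n^{5/4}$, so the $n^{3/2}$ results for random factors do not extend to all incoherent factors.
\item Given $k$ and $\mu$, a semidefinite relaxation of \eqref{eq:LS} with randomized rounding attains the $\ell_2$-noise guarantee in polynomial time, under the same coherence condition and for $\|\mathcal{Z}\|_F\leq\|\T\|_F/2$ (Theorem \ref{thm:alg}).
\end{itemize}

Section \ref{sec:prelim} fixes the notation and proves four lemmas. Section \ref{sec:main} contains the stability theorem and the extremal example. Section \ref{sec:ext} treats DS type noise and the algorithm, and Section \ref{sec:concl} lists some open questions.

\section{Notations and Preliminaries}\label{sec:prelim}

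\subsection{Notations}
We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor. The operator norm is $\|\cdot\|_{\rm op}$. The letter $C$ denotes absolute constants, which may change from line to line. Throughout, $k\geq2$, $0<\mu\leq1/4$, and
\begin{align*}
\kappa\triangleq1+(k-1)\mu^2,\qquad \delta\triangleq\mu\kappa=\mu+(k-1)\mu^3 .
\end{align*}
We always assume $\delta\leq1/2$, which follows from the condition of Theorem \ref{thm:main}. A decomposition with fewer than $k$ terms is included by enlarging $n$ and adding terms of weight zero in new coordinate directions.

Let $D$ and $D'$ be $(k,\mu)$-decompositions, with all quantities of $D'$ primed. Put $\phi_i=\va_i\otimes\vb_i\otimes\vc_i$, $\T=\T(D)$, $\T'=\T(D')$, $\Delta=\T-\T'$, and
\begin{align*}
X_{ij}=\ip{\va_i}{\va_j'},\quad Y_{ij}=\ip{\vb_i}{\vb_j'},\quad Z_{ij}=\ip{\vc_i}{\vc_j'},\quad N_{ij}=X_{ij}Y_{ij}Z_{ij}=\ip{\phi_i}{\phi_j'}.
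\end{align*}
The squared distance between two terms is
\begin{align}\label{eq:dij}
d_{ij}^2\triangleq\|w_i\phi_i-w_j'\phi_j'\|^2
&=(w_i-w_j')^2+2w_iw_j'(1-N_{ij})\nonumber\\
&=(w_j'-w_iN_{ij})^2+w_i^2(1-N_{ij}^2).
\end{align}
The recovery error is measured by
\begin{align*}
\dist(D,D')\triangleq\min_{\pi}\Bigl(\sum_{i=1}^k d_{i\pi(i)}^2\Bigr)^{1/2},
\end{align*}
where $\pi$ runs over the permutations of $[k]$. This definition applies to any two lists of $k$ tensors and satisfies the triangle inequality.

\subsection{Certified inequalities}\label{sec:sos}
To obtain an algorithm, we prove our inequalities in the sum-of-squares proof system \cite{BS}. Fix $D$ with $\|\vw\|\leq1$, and regard the entries of $D'$ as variables subject to
\begin{align}\label{eq:axioms}
w_j'\geq0,\qquad 1-\|\vw'\|^2\geq0,\qquad \|\va_j'\|^2=1,\qquad \mu\pm\ip{\va_j'}{\va_l'}\geq0\quad(j\neq l),
\end{align}
with the same constraints on $(\vb_j')$ and $(\vc_j')$. Call a polynomial \emph{elementary} if it is a square times a (possibly empty) product of left-hand sides of these inequalities, or a polynomial multiple of some $\|\va_j'\|^2-1$, $\|\vb_j'\|^2-1$ or $\|\vc_j'\|^2-1$. We write $f\preceq g$ if $g-f$ is a sum of elementary polynomials whose degrees are bounded by an absolute constant. Such inequalities can be added, and multiplied by any $h\succeq0$ a bounded number of times. Outside Section \ref{sec:alg}, the reader may simply read $\preceq$ as $\leq$.

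In the lemmas below, all scalars and vector entries may be polynomials of bounded degree. We use the following rules, where $t>0$ is a number:
\begin{itemize}
\item $\pm2\ip{\bm{x}}{\bm{y}}\preceq t\|\bm{x}\|^2+t^{-1}\|\bm{y}\|^2$ and $\ip{\bm{x}}{\bm{y}}^2\preceq\|\bm{x}\|^2\|\bm{y}\|^2$.
\item If $\pm f\preceq F$ and $\pm g\preceq G$, then $\pm fg\preceq FG$. Indeed, $2(FG-fg)=(F-f)(G+g)+(F+f)(G-g)$.
\item If all $h_j\succeq0$, then $\|\sum_jh_j\bm{x}_j\|^2\preceq(\sum_jh_j)\sum_jh_j\|\bm{x}_j\|^2$. The difference is $\frac12\sum_{j,l}h_jh_l\|\bm{x}_j-\bm{x}_l\|^2$.
\end{itemize}
In particular, $\pm X_{ij}\preceq1$, and the same holds for $Y_{ij}$, $Z_{ij}$ and $N_{ij}$.

\subsection{Four key lemmas}
The first lemma collects standard coherence estimates.

\begin{lemma}\label{lem:gram}
Let $\bm{u}_1,\dots,\bm{u}_s$ be unit vectors with $\pm\ip{\bm{u}_i}{\bm{u}_l}\preceq\nu$ for $i\neq l$, where $\nu$ is a number. For any vectors $\bm{x}_i,\bm{x}$, any scalars $f_i,g_i$ and any $r_i\succeq0$,
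\begin{align}
\pm\Bigl(\Bigl\|\sum_i\bm{u}_i\otimes\bm{x}_i\Bigr\|^2-\sum_i\|\bm{x}_i\|^2\Bigr)&\preceq(s-1)\nu\sum_i\|\bm{x}_i\|^2,\label{eq:g1}\\
\sum_i\ip{\bm{u}_i}{\bm{x}}^2&\preceq(1+(s-1)\nu)\|\bm{x}\|^2,\label{eq:g2}\\
\Bigl\|\sum_ir_if_ig_i\bm{u}_i\Bigr\|^2&\preceq\sum_ir_i^2f_i^2g_i^2+\nu\Bigl(\sum_ir_if_i^2\Bigr)\Bigl(\sum_ir_ig_i^2\Bigr).\label{eq:g3}
\end{align}
\end{lemma}

\begin{remark}\label{rem:gram}
Tensor products of $t$ factors with a common index satisfy Lemma \ref{lem:gram} with $\nu=\mu^t$. By \eqref{eq:g1}, $(1-\delta)\|\vw\|^2\leq\|\T\|^2\leq(1+\delta)\|\vw\|^2$. By \eqref{eq:g2}, every row sum and column sum of $(Y_{ij}^6)$ and of $(N_{ij}^2)$ is $\preceq1+\delta$. Applying \eqref{eq:g2} to $(\va_i\otimes\va_i)_{i\in I}$ and then \eqref{eq:g1} to $(\va_j'\otimes\va_j')$ gives, for $I\subset[k]$ and any vector $\bm{t}$,
\begin{align}\label{eq:kernel}
\sum_{i\in I}\Bigl(\sum_jt_jX_{ij}^2\Bigr)^2\preceq\bigl(1+(|I|-1)\mu^2\bigr)\kappa\|\bm{t}\|^2\preceq\kappa^2\|\bm{t}\|^2 .
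\end{align}
The same holds for $Y_{ij}$, and with the roles of $i$ and $j$ exchanged.
\end{remark}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gram}]
For \eqref{eq:g1}, expand the square and use $\pm2\ip{\bm{x}_i}{\bm{x}_l}\preceq\|\bm{x}_i\|^2+\|\bm{x}_l\|^2$. For \eqref{eq:g3}, expand the square and use $\pm2f_ig_if_lg_l\preceq f_i^2g_l^2+f_l^2g_i^2$. For \eqref{eq:g2}, put $t_i=\ip{\bm{u}_i}{\bm{x}}$ and $K=1+(s-1)\nu$. By \eqref{eq:g1},
\begin{align*}
2\|\bm{t}\|^2=2\Bigl\langle\bm{x},\sum_it_i\bm{u}_i\Bigr\rangle\preceq K\|\bm{x}\|^2+K^{-1}\Bigl\|\sum_it_i\bm{u}_i\Bigr\|^2\preceq K\|\bm{x}\|^2+\|\bm{t}\|^2 .
\end{align*}
\end{IEEEproof}

Coherence gives no direct control of the inner products between the terms of $D$ and those of $D'$. We therefore test $\Delta$ against tensors that take some factors from each decomposition. Put $h_{ij}=Y_{ij}^6$. A \emph{mixed sum} is either $\T$ or $\T'$, written out term by term, or a sum
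\begin{align*}
\sum_{i,j}t_{ij}\,\bm{x}_{ij}\otimes\bm{y}_{ij}\otimes\bm{z}_{ij},\qquad\pm t_{ij}\preceq h_{ij}(w_i+w_j').
\end{align*}
Here $\bm{x}_{ij}=\va_i$ for all $i,j$ or $\bm{x}_{ij}=\va_j'$ for all $i,j$, and a separate choice of this kind is made in each of the other two modes.

\begin{lemma}\label{lem:mixed}
Suppose that two mixed sums $\U_1,\U_2$ take their factors in a certain mode from the same decomposition.
\begin{enumerate}
\item In the expansion of $\ip{\U_1}{\U_2}$, let $E$ be the total contribution of the pairs of terms whose factors in that mode have different indices. Then $\pm E\preceq16\delta$.
\item If both sums are indexed by $(i,j)$, and their $(i,j)$ terms add up to $g_{ij}\mathcal{V}_{ij}$ with $0\preceq g_{ij}\preceq h_{ij}$, then
\begin{align}\label{eq:bessel}
\|\U_1+\U_2\|^2\preceq2\sum_{i,j}g_{ij}\|\mathcal{V}_{ij}\|^2+64\delta .
\end{align}
\end{enumerate}
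\end{lemma}

\begin{IEEEproof}
Say the common mode is the first. Index the terms of $\U_1$ by $\alpha$ and those of $\U_2$ by $\beta$. Let $\bar t_\alpha$ and $\bar t_\beta$ be the bounds $w_i$, $w_j'$ or $h_{ij}(w_i+w_j')$ on their coefficients. Each pair counted in $E$ has a first-mode inner product bounded by $\mu$, so
\begin{align*}
\pm E\preceq\frac{\mu}{2}\sum_{\alpha,\beta}\bar t_\alpha\bar t_\beta\bigl(\ip{\bm{y}_\alpha}{\bm{y}_\beta}^2+\ip{\bm{z}_\alpha}{\bm{z}_\beta}^2\bigr).
\end{align*}
The sum of the $\bm{y}$ terms is the inner product of $\sum_\alpha\bar t_\alpha\bm{y}_\alpha^{\otimes2}$ and $\sum_\beta\bar t_\beta\bm{y}_\beta^{\otimes2}$. Each of these has the form $\sum_i\ell_i\vb_i^{\otimes2}$ or $\sum_j\ell_j\vb_j'^{\otimes2}$, where $\bm{\ell}$ is $\vw$, $\vw'$, or the vector of row sums or column sums of $(h_{ij}(w_i+w_j'))$. The row and column sums of $(h_{ij})$ are $\preceq2$, so in the last two cases
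\begin{align*}
\|\bm{\ell}\|^2\preceq2\sum_{i,j}h_{ij}(w_i+w_j')^2\preceq8(\|\vw\|^2+\|\vw'\|^2)\preceq16 .
\end{align*}
By \eqref{eq:g1}, the sum of the $\bm{y}$ terms is $\preceq16\kappa$. The same holds for $\bm{z}$, which proves part 1.

For part 2, say both sums use $\va_i$. Applying part 1 to the four inner products gives $\|\U_1+\U_2\|^2\preceq\sum_i\|\sum_jg_{ij}\mathcal{V}_{ij}\|^2+64\delta$. Now use $\sum_jg_{ij}\preceq2$. The other cases are symmetric.
\end{IEEEproof}

The third lemma is the main structural fact. It says that, on average, two terms whose factors are correlated in just one mode must be nearly equal.

\begin{lemma}\label{lem:dichotomy}
It holds that $\sum_{i,j}Y_{ij}^8d_{ij}^2\preceq C(\|\Delta\|^2+\delta)$.
\end{lemma}

\begin{IEEEproof}
Define
\begin{align*}
\bm{v}_{ij}=w_iY_{ij}\vc_i-w_j'X_{ij}\vc_j',\qquad
\U=\sum_{i,j}h_{ij}\,\va_i\otimes\vb_j'\otimes\bm{v}_{ij},\qquad
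W=\sum_{i,j}h_{ij}\|\bm{v}_{ij}\|^2 .
\end{align*}
The tensor $\U$ is the sum of two mixed sums. Both share the first mode with $\T$ and the second mode with $\T'$. By Lemma \ref{lem:mixed},
\begin{align*}
\ip{\T}{\U}&\succeq\sum_{i,j}h_{ij}w_iY_{ij}\ip{\vc_i}{\bm{v}_{ij}}-32\delta,\\
\ip{\T'}{\U}&\preceq\sum_{i,j}h_{ij}w_j'X_{ij}\ip{\vc_j'}{\bm{v}_{ij}}+32\delta,
\end{align*}
and $\|\U\|^2\preceq2W+64\delta$. Hence
\begin{align*}
W-64\delta\preceq\ip{\Delta}{\U}\preceq\|\Delta\|^2+\tfrac14\|\U\|^2\preceq\|\Delta\|^2+\tfrac12W+16\delta,
\end{align*}
and so $W\preceq2\|\Delta\|^2+160\delta$.

Dropping the indices, we have $\|\bm{v}\|^2=w^2Y^2+w'^2X^2-2ww'N$. Repeat the argument for the two cyclic shifts of the modes, keeping the same weights $h_{ij}$, and add the three results. This gives
\begin{align}\label{eq:three}
\sum_{i,j}h\,\bigl[(w-w')^2(X^2+Y^2+Z^2)+ww'\,\Gamma\bigr]\preceq C(\|\Delta\|^2+\delta),
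\end{align}
where $\Gamma=2(X^2+Y^2+Z^2)-6N$. The polynomial $\Gamma$ is the sum of
\begin{align*}
X^2+Y^2-2N&=(X-YZ)^2+Y^2(1-Z^2),\\
Y^2+Z^2-2N&=(Z-XY)^2+Y^2(1-X^2),\\
X^2+Z^2-2N&=(Z-XY)^2+X^2(1-Y^2),
\end{align*}
so each term on the right is $\preceq\Gamma$. Also $Y^2(1-Y^2)\preceq Y^2(1-X^2)+X^2(1-Y^2)\preceq2\Gamma$. Multiplying the identity
\begin{align*}
2(1-N)=(X-YZ)^2+(1-X^2)+(1-Y^2)+Y^2(1-Z^2)
\end{align*}
by $Y^2$ therefore gives $2Y^2(1-N)\preceq5\Gamma$. By \eqref{eq:dij}, $Y^2d^2$ is $\preceq$ five times the bracket in \eqref{eq:three}. Since $h=Y^6$, the lemma follows.
\end{IEEEproof}

The last lemma bounds fourth-order sums by the eighth-order sums of Lemma \ref{lem:dichotomy}.

\begin{lemma}\label{lem:interp}
Fix a row $i$ and a set of columns $j$, or a column $j$ and a set of rows $i$, and let $\sum$ run over the resulting pairs. For every number $\sigma\in(0,1]$,
\begin{align*}
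\sum X_{ij}^2Y_{ij}^2\preceq\sigma+\sigma^{-3}\Bigl(\sum Y_{ij}^8+\mu^2\Bigl(\sum Y_{ij}^2\Bigr)^2\Bigr).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Say $i$ is fixed. Put $S=\sum X_{ij}^2Y_{ij}^2$, $Q=\sum X_{ij}^2Y_{ij}^4$ and $E=\sum Y_{ij}^2$. We have $S=\ip{\va_i}{\sum X_{ij}Y_{ij}^2\va_j'}$. Cauchy--Schwarz and \eqref{eq:g3}, with $f_j=X_{ij}Y_{ij}$ and $g_j=Y_{ij}$, give $S^2\preceq Q+\mu SE$. Hence $S^2\preceq2Q+\mu^2E^2$.

Similarly, $Q=\ip{\va_i^{\otimes2}}{\sum Y_{ij}^4\va_j'^{\otimes2}}$, and \eqref{eq:g3} with $f_j=g_j=Y_{ij}^2$ gives $Q^2\preceq\sum Y_{ij}^8+\mu^2E^2$. Now combine these bounds with $S\preceq\sigma/2+S^2/(2\sigma)$ and $Q\preceq\sigma^2/2+Q^2/(2\sigma^2)$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We can now state the stability theorem and its consequence for \eqref{eq:LS}.

\begin{theorem}\label{thm:main}
Let $0<\mu\leq1/4$ and $0<\eta\leq1/2$, and assume that
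\begin{align}\label{eq:cond}
\sqrt{\mu}\,\bigl(1+(k-1)\mu^2\bigr)\leq1-\eta .
\end{align}
Then any two $(k,\mu)$-decompositions $D$ and $D'$ satisfy
\begin{align}\label{eq:main}
\dist(D,D')\leq\frac{C}{\eta^2}\Bigl(\|\T(D)-\T(D')\|+\mu^{1/6}\|\vw\|\Bigr),
\end{align}
where $\vw$ is the weight vector of $D$ and $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:LS}
Under the assumptions of Theorem \ref{thm:main}, let $\mathcal{B}=\T(D)+\mathcal{Z}$ with $\|\mathcal{Z}\|\leq\epsilon$. Then every solution $D^\sharp$ of \eqref{eq:LS} satisfies
\begin{align*}
\dist(D,D^\sharp)\leq C\eta^{-2}\bigl(\epsilon+\mu^{1/6}\|\vw\|\bigr).
\end{align*}
\end{corollary}

\begin{remark}
The corollary follows from $\|\T(D^\sharp)-\T(D)\|\leq2\epsilon$. Neither result involves the dimension $n$, the spectral norms of the factor matrices, or the ratios of the weights. Note that $\dist$ is an aggregate error, so terms of small total weight may be missed. Note also that both decompositions must be incoherent: we do not claim that $\T$ has rank $k$.
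\end{remark}

\begin{remark}\label{rem:floor}
Some additive term in \eqref{eq:main} is necessary, because uniqueness fails when the matrices $\vb_i\otimes\vc_i$ are linearly dependent \cite{LS}. For example, let $k-1$ be a prime congruent to $1$ modulo $4$ and let $\mu=(k-1)^{-1/2}$. Paley's conference matrix $S$ is symmetric, has zero diagonal and $\pm1$ entries elsewhere, and satisfies $S^2=(k-1)I$. Thus $I+\mu S$ and $I-\mu S$ are the Gram matrices of two families $(\vb_i)$ and $(\vc_i)$, and $\|\sum_i\vb_i\otimes\vc_i\|^2=k-k(k-1)\mu^2=0$. With orthonormal $\bm{e}_0,\dots,\bm{e}_k$ and $t^2=\mu/(1-\mu)$, the terms $\bm{e}_i\otimes\vb_i\otimes\vc_i$ and $(\bm{e}_i+t\bm{e}_0)\otimes\vb_i\otimes\vc_i$ form two $(k,\mu)$-decompositions of one tensor. Their distance is $t\sqrt{k}\geq\sqrt{\mu}\|\vw\|$.
\end{remark}

The next theorem shows that \eqref{eq:cond} is asymptotically sharp.

\begin{theorem}\label{thm:sharp}
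Let $q=2^e$ with integer $e\geq2$, and put
\begin{align*}
n=q^4,\qquad\mu=q^{-2},\qquad k=(q+1)q^4=(1+\sqrt{\mu})\mu^{-5/2}.
\end{align*}
There are $(k,\mu)$-decompositions $D$ and $D'$ in $\mathbb{R}^n$, with all weights equal to $1$, such that $\T(D)=\T(D')$ and $|X_{ij}|,|Y_{ij}|,|Z_{ij}|\leq\sqrt{\mu}$ for all $i,j$.
\end{theorem}

\begin{remark}
In this example the left side of \eqref{eq:cond} is at most $1+2\sqrt{\mu}$, while $\dist(D,D')^2\geq2k(1-q^{-3})$. Any list of $k$ tensors is therefore at distance at least $0.7\|\vw\|$ from $D$ or from $D'$. Thus, as $\mu=4^{-e}\to0$, the best worst-case relative error on noiseless inputs tends to zero for $k\leq(1-\eta)\mu^{-5/2}$ with $\eta$ fixed, and it is at least $0.7$ for $k\geq(1+\sqrt{\mu})\mu^{-5/2}$.
\end{remark}

\begin{remark}
The obstruction at $\mu^{-5/2}$ is global, since Lemma \ref{lem:dichotomy} needs only $\delta\leq1/2$. If $|Y_{ii}|\geq\rho>0$ for all $i$, that lemma gives $\dist(D,D')\leq C\rho^{-4}(\|\Delta\|+\sqrt{\delta}\max\{\|\vw\|,\|\vw'\|\})$. So correlated decompositions remain close as long as $\mu$ and $k\mu^3$ are small.
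\end{remark}

To prove Theorem \ref{thm:main}, we match the correlated terms and show that little weight is left over. Put
\begin{align*}
m_{ij}=\frac{Y_{ij}^8}{1+\delta},\qquad p_i=\sum_jm_{ij},\qquad p_j'=\sum_im_{ij}.
\end{align*}
By Remark \ref{rem:gram}, $0\preceq m_{ij}\preceq h_{ij}$, $p_i\preceq1$ and $p_j'\preceq1$. Thus $(m_{ij})$ is a fractional partial matching, and we define its cost by
\begin{align*}
J=\sum_{i,j}m_{ij}d_{ij}^2+\sum_iw_i^2(1-p_i)+\sum_jw_j'^2(1-p_j').
\end{align*}

\begin{proposition}\label{prop:J}
Assume \eqref{eq:cond} with $0<\eta\leq1/2$. In the setting of Section \ref{sec:sos}, $J\preceq C\eta^{-4}\mathcal{E}$, where $\mathcal{E}=\|\Delta\|^2+\mu^{1/3}$.
\end{proposition}

\begin{IEEEproof}
Put $\theta=1-\eta\geq1/2$. By \eqref{eq:cond},
\begin{align}\label{eq:params}
\mu\kappa^2\leq\theta^2,\qquad\kappa\leq\mu^{-1/2},\qquad k\leq\mu^{-5/2},\qquad\delta\leq\mu^{1/2}.
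\end{align}
Define the unmatched weights and tensors by
\begin{align*}
r_i=w_i(1-p_i),\qquad r_j'=w_j'(1-p_j'),\qquad\mathcal{R}=\sum_ir_i\phi_i,\qquad\mathcal{R}'=\sum_jr_j'\phi_j',
\end{align*}
and let $P=\|\bm{r}\|^2+\|\bm{r}'\|^2$. Note that $0\preceq r_i\preceq w_i$ and $0\preceq r_j'\preceq w_j'$.

\emph{Step 1: the matched terms.} Lemma \ref{lem:dichotomy} gives
\begin{align}\label{eq:matched}
\sum_{i,j}m_{ij}d_{ij}^2\preceq C\mathcal{E}.
\end{align}
For every $j$ we have $1-p_i\preceq1-m_{ij}\preceq\delta+4(1-Y_{ij}^2)\preceq\delta+4(1-N_{ij}^2)$. By \eqref{eq:dij}, it follows that $w_i^2(1-p_i)\preceq\delta w_i^2+4d_{ij}^2$. Multiply by $m_{ij}$ and sum over $i,j$. With the same argument for the columns, we get
\begin{align}\label{eq:boolean}
\sum_iw_i^2p_i(1-p_i)+\sum_jw_j'^2p_j'(1-p_j')\preceq C\mathcal{E}.
\end{align}
Since $w_i^2(1-p_i)=r_i^2+w_i^2p_i(1-p_i)$, we obtain $J\preceq P+C\mathcal{E}$. It remains to bound $P$.

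\emph{Step 2: the unmatched tensors are close.} We have
\begin{align*}
\Delta=\mathcal{R}-\mathcal{R}'+\sum_{i,j}m_{ij}(w_i\phi_i-w_j'\phi_j').
\end{align*}
Each difference splits into two orthogonal parts,
\begin{align*}
w_i\phi_i-w_j'\phi_j'=\va_i\otimes\bigl(w_i\vb_i\otimes\vc_i-w_j'X_{ij}\vb_j'\otimes\vc_j'\bigr)+w_j'(X_{ij}\va_i-\va_j')\otimes\vb_j'\otimes\vc_j',
\end{align*}
whose squared norms add up to $d_{ij}^2$. Apply \eqref{eq:bessel} with $g_{ij}=m_{ij}$ to the first parts, which have the factor $\va_i$, and to the second parts, which have the factor $\vb_j'$. With \eqref{eq:matched}, this gives $\|\mathcal{R}-\mathcal{R}'\|^2\preceq C\mathcal{E}$. By \eqref{eq:g1}, $\|\mathcal{R}\|^2+\|\mathcal{R}'\|^2\succeq P-2\delta$, and therefore
\begin{align}\label{eq:lower}
P\preceq2\ip{\mathcal{R}}{\mathcal{R}'}+C\mathcal{E}.
\end{align}

\emph{Step 3: an upper bound on their correlation.} We apply Cauchy--Schwarz in the third mode, as Ge and Ma \cite{GM} do for random factors. To allow arbitrary weights, we treat separately the heavy rows
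\begin{align*}
H=\{i:w_i^2>\mu^{11/6}\},\qquad|H|\leq\mu^{-11/6}.
\end{align*}
This set depends only on the fixed decomposition $D$. Put
\begin{align*}
S_i=\sum_jX_{ij}^2Y_{ij}^2,\qquad S_j'=\sum_{i\in H}X_{ij}^2Y_{ij}^2 .
\end{align*}
For the rows outside $H$, let $\bm{g}_j=\sum_{i\notin H}r_iX_{ij}Y_{ij}\vc_i$. By \eqref{eq:g3} and \eqref{eq:kernel},
\begin{align*}
\sum_j\|\bm{g}_j\|^2&\preceq\sum_{i\notin H}r_i^2S_i+\mu\sum_j\Bigl(\sum_{i\notin H}r_iX_{ij}^2\Bigr)\Bigl(\sum_{i\notin H}r_iY_{ij}^2\Bigr)
\preceq\sum_{i\notin H}r_i^2S_i+\mu\kappa^2\sum_{i\notin H}r_i^2 .
\end{align*}
Now use $2r_j'\ip{\vc_j'}{\bm{g}_j}\preceq\theta r_j'^2+\theta^{-1}\|\bm{g}_j\|^2$ and $\mu\kappa^2\leq\theta^2$. This is the only place where the sharp constant in \eqref{eq:cond} is needed. We get
\begin{align}\label{eq:light}
2\sum_{i\notin H}\sum_jr_ir_j'N_{ij}\preceq\theta\|\bm{r}'\|^2+\theta\sum_{i\notin H}r_i^2+2\sum_{i\notin H}r_i^2S_i .
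\end{align}
For the rows in $H$, let $\bm{g}_i'=\sum_jr_j'X_{ij}Y_{ij}\vc_j'$. Since $|H|\mu^2\leq1$, \eqref{eq:g3} and the first bound in \eqref{eq:kernel} give $\sum_{i\in H}\|\bm{g}_i'\|^2\preceq\sum_jr_j'^2S_j'+2\delta$. Hence
\begin{align}\label{eq:heavy}
2\sum_{i\in H}\sum_jr_ir_j'N_{ij}=2\sum_{i\in H}r_i\ip{\vc_i}{\bm{g}_i'}\preceq\theta\sum_{i\in H}r_i^2+2\sum_jr_j'^2S_j'+4\delta .
\end{align}
Adding \eqref{eq:light} and \eqref{eq:heavy} and using \eqref{eq:lower}, we find
\begin{align}\label{eq:etaP}
\eta P\preceq2\sum_{i\notin H}r_i^2S_i+2\sum_jr_j'^2S_j'+C\mathcal{E}.
\end{align}

\emph{Step 4: the remaining sums.} Apply Lemma \ref{lem:interp} with $\sigma=\eta/4$ to each $S_i$ and $S_j'$. The eighth powers are controlled by \eqref{eq:boolean}:
\begin{align*}
\sum_ir_i^2\sum_jY_{ij}^8+\sum_jr_j'^2\sum_iY_{ij}^8=(1+\delta)\Bigl(\sum_ir_i^2p_i+\sum_jr_j'^2p_j'\Bigr)\preceq C\mathcal{E}.
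\end{align*}
For $i\notin H$ we have $r_i^2\preceq\mu^{11/6}$. So \eqref{eq:kernel} with all $t_j=1$, together with \eqref{eq:params}, gives
\begin{align*}
\mu^2\sum_{i\notin H}r_i^2\Bigl(\sum_jY_{ij}^2\Bigr)^2\preceq\mu^{23/6}\kappa^2k\leq\mu^{1/3}.
\end{align*}
By \eqref{eq:g2}, $\sum_{i\in H}Y_{ij}^2\preceq1+\mu|H|\leq2\mu^{-5/6}$, and so
\begin{align*}
\mu^2\sum_jr_j'^2\Bigl(\sum_{i\in H}Y_{ij}^2\Bigr)^2\preceq4\mu^{1/3}.
\end{align*}
Thus \eqref{eq:etaP} becomes $\eta P\preceq\eta P/2+C\eta^{-3}\mathcal{E}$, which proves the proposition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By homogeneity we may assume $\max\{\|\vw\|,\|\vw'\|\}=1$. The cost $J$ is an affine function of the doubly substochastic matrix $(m_{ij})$. Such a matrix is a convex combination of partial permutation matrices, so some partial matching has cost at most $J$. Pairing its unmatched indices arbitrarily and using $d_{ij}^2\leq2(w_i^2+w_j'^2)$ gives $\dist(D,D')^2\leq2J$. By Proposition \ref{prop:J},
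\begin{align*}
\dist(D,D')\leq C\eta^{-2}\bigl(\|\Delta\|+\mu^{1/6}\max\{\|\vw\|,\|\vw'\|\}\bigr).
\end{align*}
Finally, Remark \ref{rem:gram} gives $\|\vw'\|\leq\sqrt2\|\T'\|\leq2\|\vw\|+2\|\Delta\|$, and \eqref{eq:main} follows.
\end{IEEEproof}

The example rests on the equality of row rank and column rank over a finite field, or equivalently on the two classical families of planes in the Klein quadric. Each factor family is a union of mutually unbiased bases of the type constructed by Wocjan and Beth \cite{WB}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
Index the coordinates of $\mathbb{R}^n$ by the $2\times2$ matrices over $\mathbb{F}_q$. Since $q\geq4$, there are nonzero $t_1,t_2,t_3\in\mathbb{F}_q$ with $t_1+t_2+t_3=0$. For each of the $q+1$ one-dimensional subspaces $\ell\subset\mathbb{F}_q^2$, let $V_\ell$ be the space of matrices whose columns lie in $\ell$, and let $V_\ell'$ be the space of matrices whose rows lie in $\ell$. Each of these spaces has $q^2$ elements, $q^2$ cosets and $q^2$ additive characters. The characters take the values $\pm1$ because $q$ is even.

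The terms of $D$ are indexed by a subspace $\ell$, a coset $M+V_\ell$ with a fixed representative $M$, and a character $\chi$ of $V_\ell$. For $s=1,2,3$, the factor in mode $s$ is the unit vector with entry $\chi(t_sv)/q$ at $M+v$ for $v\in V_\ell$, and with zero entries outside the coset. There are $k$ terms, and we give each the weight $1$. Define $D'$ in the same way from the spaces $V_\ell'$.

Consider two different terms of $D$ and a fixed mode. If they have the same $\ell$, their factors are orthogonal, since they have disjoint supports or come from distinct characters. If they have different subspaces $\ell\neq\tilde\ell$, then $V_\ell$ and $V_{\tilde\ell}$ are complementary. The two cosets then meet in exactly one point, and the inner product is $\pm q^{-2}$. Hence $D$ has coherence $\mu$, and so does $D'$. Moreover, $V_\ell\cap V_{\tilde\ell}'$ has $q$ elements for all $\ell,\tilde\ell$. A factor of $D$ and a factor of $D'$ therefore have inner product at most $q\cdot q^{-2}=\sqrt{\mu}$ in absolute value.

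It remains to compute the entry of $\T(D)$ at $(M_1,M_2,M_3)$. A coset $M+V_\ell$ contributes only if it contains all three matrices. In that case write $M_s=M+v_s$. Since $\sum_st_s=0$, we have $\sum_st_sv_s=\sum_st_sM_s$, and the contribution is
\begin{align*}
q^{-3}\sum_\chi\chi\Bigl(\sum_st_sv_s\Bigr)=\begin{cases}1/q,&\text{if }\sum_st_sM_s=0,\\0,&\text{otherwise.}\end{cases}
\end{align*}
Suppose $\sum_st_sM_s=0$. Then $t_1(M_1-M_2)+t_3(M_3-M_2)=0$, so the three matrices lie in one coset of $V_\ell$ exactly when $M_1-M_2\in V_\ell$. The number of such $\ell$ is $q+1$, $1$ or $0$ according as $M_1-M_2$ has column rank $0$, $1$ or $2$. The same calculation for $D'$ gives the same counts in terms of the row rank. Hence $\T(D)=\T(D')$.
\end{IEEEproof}

\section{Extensions}\label{sec:ext}

We give two extensions of Corollary \ref{cor:LS}. The first changes the noise model, and the second replaces \eqref{eq:LS} by a convex program.

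\subsection{Robust recovery under DS type noise}
For a finite dictionary $A$, DS type noise is measured by $\|A^T\bm{z}\|_\infty$. For the dictionary of unit rank-one tensors, this quantity is the spectral norm
\begin{align*}
\|\mathcal{Z}\|_\sigma\triangleq\max_{\|\bm{x}\|=\|\bm{y}\|=\|\bm{z}\|=1}\ip{\mathcal{Z}}{\bm{x}\otimes\bm{y}\otimes\bm{z}}.
\end{align*}

\begin{theorem}\label{thm:DS}
Under the assumptions of Theorem \ref{thm:main}, let $\mathcal{B}=\T(D)+\mathcal{Z}$ with $\|\mathcal{Z}\|_\sigma\leq\epsilon$. Then every solution $D^\sharp$ of \eqref{eq:LS} satisfies
\begin{align*}
\dist(D,D^\sharp)\leq C\bigl(\eta^{-4}\sqrt{k}\,\epsilon+\eta^{-2}\mu^{1/6}\|\vw\|\bigr).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Take $D'=D^\sharp$ and write $d=\dist(D,D^\sharp)$. Optimality gives $\|\Delta\|^2\leq2|\ip{\mathcal{Z}}{\Delta}|$. A difference of two rank-one tensors lies in a tensor product of spaces of dimension at most two, so it is a sum of at most four orthogonal rank-one tensors. Its inner product with $\mathcal{Z}$ is thus at most $2\epsilon$ times its norm. Summing over an optimal matching gives $\|\Delta\|^2\leq4\epsilon\sqrt{k}\,d$. Substitute this into \eqref{eq:main} and solve the resulting quadratic inequality in $\sqrt{d}$.
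\end{IEEEproof}

\subsection{Recovery in polynomial time}\label{sec:alg}
Fix an absolute constant $d_0$ that bounds the degrees of all certificates in this paper. A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $d_0$ in the entries of $D'$, such that $\pE1=1$ and $\pE f\geq0$ for every elementary $f$ of degree at most $d_0$. It respects all our inequalities $\preceq$, and it satisfies $\|\pE\bm{x}\|^2\leq\pE\|\bm{x}\|^2$. The relaxation of \eqref{eq:LS} is
\begin{align}\label{eq:SDP}
\min_{\pE}\ \pE\,\|\mathcal{B}-\T(D')\|^2 .
\end{align}
This is a semidefinite program of size $(nk)^{O(1)}$. As is usual for such algorithms, we count semidefinite programs and eigenvalue problems of polynomial size as polynomial time, and we do not track numerical precision.

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem \ref{thm:main}, let $\mathcal{B}=\T(D)+\mathcal{Z}$ with $\|\mathcal{Z}\|\leq\|\T(D)\|/2$. Given $\mathcal{B}$, $k$ and $\mu$, a randomized algorithm running in time polynomial in $n$, $k$ and $\log(1/\mu)$ returns a list $\widehat{D}$ of $k$ tensors of rank at most one such that, with probability at least $0.99$,
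\begin{align*}
\dist(D,\widehat{D})\leq C\eta^{-2}\bigl(\|\mathcal{Z}\|+\mu^{1/6}\|\vw\|\bigr).
\end{align*}
\end{theorem}

\begin{remark}
The exponent of the running time does not depend on $\eta$. Together with Theorem \ref{thm:sharp}, this shows that efficient approximate recovery has the same asymptotic coherence threshold as approximate recovery by any method. The exponent is large, however, and the algorithm is not meant for practical use. Its output need not be incoherent.
\end{remark}

The rounding combines random contractions, as in \cite{MSS,SS}, with the tensor power method \cite{AGHKT}. We use the following bound \cite[Theorem 4.1.1]{Tropp}: if $A_l$ are symmetric $L\times L$ matrices with $\|\sum_lA_l^2\|_{\rm op}\leq1$ and $g_l$ are independent standard Gaussians, then $\mathbb{E}\|\sum_lg_lA_l\|_{\rm op}\leq\sqrt{2\log(2L)}$.

\begin{lemma}\label{lem:round}
There is an absolute constant $\gamma_0\in(0,10^{-4})$ with the following property. Let $F$ be a symmetric trilinear form on $\mathbb{R}^L$, $L\geq2$, such that the linear map $V\psi=F(\psi,\cdot,\cdot)$ satisfies $\|V\psi\|\leq\|\psi\|$ for all $\psi$. Put $e(\psi)=1-F(\psi,\psi,\psi)$, and let $0<\tau<1$. A randomized algorithm running in time polynomial in $L$, $k$ and $\log(1/\tau)$ returns unit vectors $(\psi_l)$ whose Gram matrix has operator norm at most $3/2$. For any fixed set of at most $k$ unit vectors $\phi$ with $e(\phi)\leq\gamma_0$, with probability at least $0.99$ each of them is within $8\sqrt{e(\phi)}+\tau$ of some $\psi_l$.
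\end{lemma}

\begin{IEEEproof}
Choose a sufficiently small absolute constant $\gamma$, and then choose $\gamma_0$ sufficiently small in terms of $\gamma$. Call a unit vector $\psi$ \emph{good} if $e(\psi)\leq\gamma$. The function $e$ is $3$-Lipschitz on the unit sphere, and for unit $\psi$,
\begin{align}\label{eq:clone}
\|V\psi-\psi\otimes\psi\|^2\leq2e(\psi).
\end{align}

Let $\psi,\psi'$ be good, with inner product $s$. By \eqref{eq:clone}, $F(\psi,\psi,\psi')$ is within $\sqrt{2\gamma}$ of both $s$ and $s^2$. Hence
\begin{align}\label{eq:gap}
|s|\leq6\sqrt{\gamma}\qquad\text{or}\qquad s\geq1-6\sqrt{\gamma}.
\end{align}

Let $\Phi(\psi)=F(\psi,\psi,\cdot)/\|F(\psi,\psi,\cdot)\|$ be the power step. Suppose that $\phi$ is good and that $\psi=\phi+v$ is a unit vector with $\|v\|\leq1/8$. Then $F(\psi,\psi,\cdot)=(V\phi)(\phi+2v)+F(v,v,\cdot)$ and $2\ip{\phi}{v}=-\|v\|^2$. By \eqref{eq:clone}, $\|F(\psi,\psi,\cdot)-\phi\|\leq2\|v\|^2+2\sqrt{e(\phi)}$. Normalization at most doubles this distance, so $\|\Phi(\psi)-\phi\|\leq\|v\|/2+4\sqrt{e(\phi)}\leq1/8$. By induction,
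\begin{align}\label{eq:power}
\|\Phi^t(\psi)-\phi\|\leq8\sqrt{e(\phi)}+2^{-t}\|v\|\qquad(t\geq0).
\end{align}

The algorithm draws a standard Gaussian $g\in\mathbb{R}^L$, computes a top unit eigenvector $\psi$ of $Vg$, and records $\pm\psi$ as candidates. Fix $\phi$ with $e(\phi)\leq\gamma_0$, and write $g=\xi\phi+g^\perp$ with $g^\perp\perp\phi$. For any orthonormal basis $(u_l)$, the symmetry of $F$ gives $\sum_l(Vu_l)^2=V^TV$. So $\|Vg^\perp\|_{\rm op}\leq\rho\triangleq2\sqrt{2\log(2L)}$ with probability at least $1/2$. Independently, $\xi\geq\rho/\sqrt{\gamma_0}$ with probability at least $L^{-C}$. When both events occur, $\|Vg/\xi-\phi\otimes\phi\|_{\rm op}\leq3\sqrt{\gamma_0}$, and hence $\ip{\psi}{\phi}^2\geq1-6\sqrt{\gamma_0}$. One of $\pm\psi$ is then good and within $1/16$ of $\phi$. After $O(L^C\log(2k))$ trials, this happens for all the given vectors with probability at least $0.99$.

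Among the good candidates, select a maximal subset with pairwise inner products at most $1/2$. By \eqref{eq:gap}, these inner products are at most $6\sqrt{\gamma}$ in absolute value, and every good candidate is within $1/16$ of a selected vector. The algorithm outputs $\Phi^{2t}(\psi)$ for each selected $\psi$. If $2^{-2t}\leq\tau$, the approximation claim follows from \eqref{eq:power}.

It remains to bound the Gram matrix. By \eqref{eq:power} with $v=0$, all iterates stay within $8\sqrt{\gamma}$ of their starting points. Their pairwise inner products therefore stay at most $22\sqrt{\gamma}$ in absolute value, and the denominators in $\Phi$ stay at least $1-25\sqrt{\gamma}$. Thus $\Phi^2(\psi)=z^{-1}V^T(V^T\otimes V^T)\psi^{\otimes4}$ with $z\geq(1-25\sqrt{\gamma})^3$. Let $G$ and $G^+$ be the Gram matrices before and after two steps. Since $\sum_{l'}G_{ll'}^2\leq\|G\|_{\rm op}$,
\begin{align*}
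\|G^+\|_{\rm op}\leq1.1\max_l\sum_{l'}G_{ll'}^4\leq1.1\bigl(1+484\gamma\|G\|_{\rm op}\bigr)\leq1.1+0.1\|G\|_{\rm op}.
\end{align*}
The initial norm is at most the number of selected vectors, so $t=O(\log(Lk/\tau))$ suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:alg}]
If $\mathcal{B}=0$, then $\T=0$ and we return zero tensors. Otherwise rescale so that $\|\mathcal{B}\|=1/4$. Then $1/6\leq\|\T\|\leq1/2$, and so $1/8\leq\|\vw\|\leq1$. Evaluation at $D$ is feasible for \eqref{eq:SDP}, so an optimal $\pE$ satisfies $\pE\|\Delta\|^2\leq4\|\mathcal{Z}\|^2$. By Proposition \ref{prop:J},
\begin{align*}
\pE J+\delta\leq C\beta^2,\qquad\beta\triangleq\eta^{-2}\bigl(\|\mathcal{Z}\|+\mu^{1/6}\bigr).
\end{align*}
It suffices to produce a list at distance $C\beta$ from $D$. Regard the tensors $\phi_i$ and $\phi_j'$ as vectors in $\mathbb{R}^L$ with $L=n^3$, and compute
\begin{align*}
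F=\frac{1}{1+\delta}\,\pE\sum_j\phi_j'^{\otimes3},\qquad K=\pE\sum_jw_j'\phi_j'^{\otimes2}.
\end{align*}
For a unit vector $\psi$ and a unit matrix $A$, \eqref{eq:g2} gives $\sum_j\ip{\phi_j'}{\psi}\ip{\phi_j'^{\otimes2}}{A}\preceq1+\delta$. So $F$ satisfies the hypothesis of Lemma \ref{lem:round}.

We first show that
\begin{align}\label{eq:moments}
\sum_iw_i^2e(\phi_i)\leq C\beta^2,\qquad\Bigl\|K-\sum_iw_i\phi_i^{\otimes2}\Bigr\|\leq C\beta .
\end{align}
Put $f_i=1+\delta-\sum_jN_{ij}^3$, so that $\pE f_i=(1+\delta)e(\phi_i)$. Since $\sum_jN_{ij}^2\preceq1+\delta$, we have $f_i\preceq3$ and, for every $j$,
\begin{align*}
f_i\preceq2\delta+(1-N_{ij}^3)+(1-N_{ij}^2)\preceq2\delta+5(1-N_{ij}).
\end{align*}
Also $w_i^2(1-N_{ij})=\frac12\|w_i\phi_i-w_i\phi_j'\|^2\preceq d_{ij}^2+(w_i-w_j')^2\preceq2d_{ij}^2$. Writing $f_i=(1-p_i)f_i+\sum_jm_{ij}f_i$, we obtain $\sum_iw_i^2f_i\preceq10J+2\delta$. This is the first bound in \eqref{eq:moments}. For the second, use \eqref{eq:g1}, $m_{ij}\preceq1$ and $1-N_{ij}^2\preceq2(1-N_{ij})$ to get
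\begin{align*}
\Bigl\|\sum_iw_i\phi_i^{\otimes2}-\sum_jw_j'\phi_j'^{\otimes2}\Bigr\|^2\preceq\|\vw\|^2+\|\vw'\|^2+2\delta-2\sum_{i,j}m_{ij}w_iw_j'N_{ij}^2\preceq2J+2\delta .
\end{align*}

Apply Lemma \ref{lem:round} with $\tau=\mu^{1/6}/10$, and let $I=\{i:e(\phi_i)\leq\gamma_0\}$. With probability at least $0.99$, each $i\in I$ has an output vector $\psi_{l(i)}$ within $8\sqrt{e(\phi_i)}+\tau<1/4$ of $\phi_i$. The indices $l(i)$ are distinct, since the $\phi_i$ have coherence at most $1/64$. By \eqref{eq:moments},
\begin{align}\label{eq:directions}
\sum_{i\notin I}w_i^2+\sum_{i\in I}w_i^2\|\psi_{l(i)}-\phi_i\|^2\leq C\beta^2 .
\end{align}
Both $(\psi_l)$ and $(\phi_i)$ have Gram matrices of operator norm at most $3/2$. The identity $\psi^{\otimes2}-\phi^{\otimes2}=\psi\otimes(\psi-\phi)+(\psi-\phi)\otimes\phi$, with \eqref{eq:moments} and \eqref{eq:directions}, therefore gives
\begin{align*}
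\Bigl\|K-\sum_{i\in I}w_i\psi_{l(i)}^{\otimes2}\Bigr\|\leq C\beta .
\end{align*}

Let $\widehat{\vw}$ minimize $\|K-\sum_l\widehat{w}_l\psi_l^{\otimes2}\|$. The Gram matrix of $(\psi_l^{\otimes2})$ has off-diagonal row sums at most $1/2$, so its eigenvalues are at least $1/2$. Hence $\widehat{\vw}$ is within $C\beta$ of the vector with entry $w_i$ at $l(i)$ and zeros elsewhere. By \eqref{eq:directions}, the lists $(\widehat{w}_l\psi_l)$ and $(w_i\phi_i)$, padded with zeros and suitably ordered, are at $\ell_2$ distance at most $C\beta$.

Next, project each tensor $\widehat{w}_l\psi_l$ in each mode onto a leading left singular vector of its unfolding in that mode \cite{DDV}. By the Eckart--Young theorem, each of the three projections, applied on its own, has error at most the distance to the tensors of rank at most one. Their composition has at most $\sqrt3$ times this error. So the distance between the two lists grows by a factor of at most $1+\sqrt3$.

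Finally, keep the $k$ tensors of largest norm, adding zeros if necessary. The true list has at most $k$ nonzero entries, so this at most doubles the distance. Removing the padding and pairing the unmatched entries costs a further factor of at most $\sqrt2$. The resulting list $\widehat{D}$ satisfies $\dist(D,\widehat{D})\leq C\beta$.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{sec:concl}

We determined how far mutual coherence alone guarantees the approximate recovery of a real third-order tensor decomposition. For fixed $\eta$ and $\mu\to0$, up to $(1-\eta)\mu^{-5/2}$ terms with arbitrary weights can be recovered in polynomial time, with an error proportional to the noise plus a vanishing relative term. Along $\mu=4^{-e}$, a tensor can have two nearly orthogonal incoherent decompositions with $(1+\sqrt{\mu})\mu^{-5/2}$ terms each. The condition $k\mu^{5/2}<1$ thus plays the role that \eqref{eq:classical} plays for sparse vectors.

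Several questions remain open. The best exponent of $\mu$ in \eqref{eq:main} lies between $1/6$ and $1/2$. Theorem \ref{thm:main} covers symmetric tensors, but our extremal example is not symmetric, so the threshold for real symmetric decompositions could be larger. We also do not know the thresholds for tensors of higher order, or whether a practical algorithm succeeds throughout the range \eqref{eq:cond}.

\end{document}
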